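\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\no}[1]{{:}#1{:}}
\newcommand{\ES}{E_{\rm SOS}}
\newcommand{\Ef}{E_{\rm free}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{One Charging Energy Is Universal: Rank-One Electronic Hamiltonians and the Limits of Sum-of-Squares Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The spin-free sum-of-squares (SOS) bound of an electronic Hamiltonian reduces to a small convex problem, which is one-dimensional when the two-electron coefficient matrix has rank one. We show that rank one nevertheless contains the whole electronic-structure problem. At fixed electron number, every real spin-free Hamiltonian of rank $r$ on $n$ orbitals is, to any accuracy, the low-energy part of a rank-one Hamiltonian on $(4r+2)n$ orbitals, with coefficients polynomial in the data and the inverse error. Its only interaction is the squared electron number of half of the orbitals, the charging energy of one Coulomb island. The ground-state energy of this model, with an arbitrary one-body matrix, is therefore QMA-complete. For the same fixed interaction on $N$ orbitals, a fixed degree $k\ge4$, and a prescribed electron number between $k$ and $N$, every semidefinite certificate system as strong as SOS with generators of degree $k$ has size $N^{\Omega(k)}$. This bound is unconditional. Finally, we locate the accuracy at which the island model on Fock space becomes hard. Let $b$ be the charging energy plus the norm of the one-body matrix of the spin-free certificate. A one-parameter family of spectral-box quadratic programs gives the energy with error $O(b)$ in polynomial time, while error $N^{-\delta}b$ is QMA-hard for every $\delta>0$. The spin-free bound itself can be off by order $\sqrt N\,b$.
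\end{abstract}

\section{Introduction}
A sum-of-squares (SOS) identity $H-E=\sum_\alpha O_\alpha^\dagger O_\alpha$ certifies that $E$ lies below the ground-state energy of $H$. The best $E$ for a given space of generators is the value of a semidefinite program (SDP). Bao, Wu, Ge, and Ye~\cite{bao} showed that almost all of this SDP can be eliminated for the spin-free generators of Refs.~\cite{low,rubin}. Suppose that the two-electron term is a sum of $r$ squares of one-body operators with matrices $L_\alpha$, as in a Cholesky factorization~\cite{beebe}. Their result is the spectral-box quadratic program (QP)
\begin{equation}
 \ES=\min_{0\preceq\Gamma\preceq I_N}\;
 2\Tr(H_1\Gamma)+\sum_{\alpha=1}^r\bigl(2\Tr(L_\alpha\Gamma)\bigr)^2 .
 \label{eq:box}
\end{equation}
They ask whether stronger formulations, of higher degree or with symmetry constraints, allow a similar elimination.

The interaction enters \eqref{eq:box} through only $r$ numbers, so $r=1$ is the most favorable case for their question. The simplest rank-one model consists of free electrons together with a penalty on the squared number of electrons in one set of orbitals. This is the constant-interaction model of a Coulomb island~\cite{aleiner}. Its whole interaction is a function of one integer-valued collective variable. We prove three results about it.

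\begin{enumerate}[leftmargin=*]
\item \emph{Universality.} At fixed electron number, every real spin-free electronic Hamiltonian is a low-energy limit of the island model, with polynomial overhead (Theorem~\ref{thm:universal}). The ground-state energy of the island model is QMA-complete (Theorem~\ref{thm:qma}).
\item \emph{No elimination at high degree.} For fixed $k$ and an electron number between $k$ and $N$, the smallest SDP as strong as SOS with generators of degree $k$ has size $N^{\Theta(k)}$, even for this one interaction (Theorem~\ref{thm:size}). Thus the full higher-degree bounds cannot be reduced to SDPs whose size has an exponent independent of the degree.
\item \emph{A sharp accuracy threshold.} On Fock space, adding one scalar variable to \eqref{eq:box} gives the island energy with an error independent of $N$, in the energy unit $b$ of \eqref{eq:scale} (Theorem~\ref{thm:estimate}). Improving this error by any power of $N$ is QMA-hard.
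\end{enumerate}

The first result rests on a resonance. Give auxiliary orbitals integer charges $\pm1,\dots,\pm r$ and penalize the square of the total charge. A single electron cannot then enter these orbitals at low energy, but two electrons can if their charges are opposite. Each pair of charges $\pm\nu$ is an independent channel, and each channel produces one of the $r$ squares.

\paragraph{Relation to existing methods.}
QMA-hardness is known for general two-body fermionic Hamiltonians~\cite{liu}, for the Hubbard model with local magnetic fields~\cite{schuch}, and for electronic structure in a fixed basis~\cite{ogorman}. A recent preprint treats the continuum Coulomb problem~\cite{openai}. The interaction has unbounded rank in all of these works. In the other direction, ground-state energies of impurity models, whose interaction involves a bounded number of orbitals, can be computed in quasipolynomial time~\cite{bravyigosset} and, by recent results, in polynomial time~\cite{arunachalam,jiang}. Our results show that bounded support cannot be replaced by bounded rank unless $\mathrm P=\mathrm{QMA}$. With exponentially large weights, a single diagonal square already encodes subset sum; see also the quantum knapsack problem of Hastings~\cite{hastings}. The weights in our reduction are polynomial.

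The simulation framework and the second-order lemma are standard~\cite{bdl,bravyihastings,cubitt}, as is Naimark dilation. The new step is the pair construction of Section~\ref{sec:pair}. The size bound uses this construction to transfer the theorems of Lee, Raghavendra, and Steurer~\cite{lrs} to a setting where the interaction is fixed and only the one-body matrix varies. The estimate of Section~\ref{sec:estimate} is a Gaussian version of the slave-rotor mean-field approximation~\cite{florens}, and our contribution is its error bound. Corrections to mean-field theory have been derived rigorously for translation-invariant Fermi gases~\cite{benedikter,chn}. Here the interaction is more special, but the one-body matrix is arbitrary and no spectral gap is assumed.

Section~\ref{sec:model} fixes the model, and Sections~\ref{sec:reduction}--\ref{sec:estimate} state the three results. The appendices contain the proofs.

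\section{Electronic Hamiltonian and the island model}
\label{sec:model}

\subsection{Spin-free notation and factorized coefficients}
For $N$ spatial orbitals, let $E_{ij}=\sum_{\sigma\in\{\uparrow,\downarrow\}}a_{i\sigma}^\dagger a_{j\sigma}$, and write $\hat A=\sum_{ij}A_{ij}E_{ij}$ for a real matrix $A$. Thus $\hat I$ is the electron number, $[\hat A,\hat B]=\widehat{[A,B]}$, and $\|\hat A\|\le2N\|A\|$. On $\eta$ electrons, $\hat A=\sum_kA^{(k)}$, where $A^{(k)}$ acts on electron $k$. We use the normal-ordered product
\[
 \no{\hat A\hat B}=\hat A\hat B-\widehat{AB}=\sum_{k\ne l}A^{(k)}B^{(l)} .
\]
The real symmetric matrices of order $N$ form the space $\mathbb S^N$, with positive semidefinite (PSD) cone $\mathbb S^N_+$. The positive and negative parts of $A\in\mathbb S^N$ are $A_\pm\succeq0$.

A real spin-free electronic Hamiltonian has the form $H=\hat H_1+\frac12\sum g_{ijkl}E_{ij}E_{kl}$. Diagonalizing the matrix $H_2$ of $g/2$ on symmetric orbital pairs gives
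\begin{equation}
 H=\hat H_1+\sum_{\alpha=1}^r\sigma_\alpha\hat L_\alpha^2,
 \qquad H_1,L_\alpha\in\mathbb S^N,\quad\sigma_\alpha=\pm1,
 \label{eq:factorized}
\end{equation}
with $r=\operatorname{rank}H_2$. Coulomb integrals give $\sigma_\alpha=1$, but we allow both signs.

\subsection{The island model and its spin-free certificate}
An \emph{island Hamiltonian} is
\begin{equation}
 H=\hat K+U\hat\Pi^2,\qquad K\in\mathbb S^N,\quad U>0,
 \label{eq:island}
\end{equation}
where $\Pi$ is an orthogonal projection. After an orbital rotation, $\Pi$ is diagonal and $\hat\Pi$ counts the electrons in a set of orbitals, the island. We write $\Pi^\perp=I-\Pi$.

The lowest eigenvalue of $\hat A$ on Fock space is $\Ef(A)=-2\Tr A_-$. Since $Uz^2=\max_y(2Uyz-Uy^2)$, the minimax theorem turns \eqref{eq:box} into
\begin{equation}
 \ES(K)=\max_{y\in\R}\bigl\{\Ef(K+2Uy\Pi)-Uy^2\bigr\}.
 \label{eq:scalar}
\end{equation}
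Let $y$ be the unique maximizer and set
\begin{equation}
 F=K+2Uy\Pi,\qquad b=\|F\|+U .
 \label{eq:scale}
\end{equation}
The matrix $F$ is called $K^\star$ in Ref.~\cite{bao}. An optimal $\Gamma$ in \eqref{eq:box} minimizes $\Tr(F\Gamma)$ over the spectral box and satisfies $2\Tr(\Pi\Gamma)=y$. In particular $0\le y\le2N$. The optimal certificate is
\begin{equation}
 H-\ES(K)=\bigl(\hat F-\Ef(F)\bigr)+U(\hat\Pi-y)^2 .
 \label{eq:certificate}
\end{equation}

\section{Rank-one reformulation and hardness}
\label{sec:reduction}
The reformulation has two stages. The first replaces all squares by one square of a weighted electron count. The second replaces the weights by zeros and ones.

\subsection{Low-energy simulation}
Let $H$ act on a subspace of the space of $\widetilde H$. We say that $\widetilde H$ \emph{$\eps$-simulates} $H$ if there are a unitary $S$ and an operator $H'$ on the orthogonal complement such that
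\[
 \|S-I\|\le\eps,\qquad H'\succeq\eps^{-1},\qquad
 \|S^\dagger\widetilde HS-H\oplus H'\|\le\eps .
\]
The errors add when simulations are composed. If $\eps\|H\|\le1$, the lowest eigenvalues of $\widetilde H$ agree within $\eps$ with all eigenvalues of $H$, counted with multiplicity.

\begin{lemma}[Second-order elimination; cf.~\cite{bdl,bravyihastings}]
\label{lem:sw}
Let $H_0,V,W$ be Hermitian, and let $P$ project onto $\ker H_0$. Assume $H_0\succeq I-P$, $PVP=0$, $\|V\|\le\beta$, and $\|W\|\le\beta^2$, with $\beta\ge1$. If $0<\eps\le1$ and $\lambda\ge50\beta^3/\eps$, then $\lambda^2H_0+\lambda V+W$ $\eps$-simulates $P(W-VH_0^{-1}V)P$ on $\ker H_0$. Here $H_0^{-1}$ is the pseudoinverse.
\end{lemma}
Appendix~\ref{app:sw} gives a short proof.

\subsection{Many interactions from one square}
\label{sec:pair}
For $0<|\nu|\le R$, let $A_\nu$ be a real $m_\nu\times n$ matrix, let $M_\nu=A_\nu^TA_\nu$, and let $\tau_\nu=\tau_{-\nu}\ge1$. Enlarge the orbital space to $\R^n\oplus\bigoplus_\nu\R^{m_\nu}$. Let $P_\nu$ project onto summand $\nu$, and regard $A_\nu$ as a map from $\R^n$ into that summand, extended by zero. For $h\in\mathbb S^n$, define
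\begin{equation}
 X=\sum_\nu\nu P_\nu,\qquad
 K=h+\sum_\nu\Bigl[\frac{\mu^2}2\tau_\nu P_\nu+\frac\mu2M_\nu
 +\lambda\sqrt{\frac\mu2}\,|\nu|\,(A_\nu+A_\nu^T)\Bigr].
 \label{eq:gadget}
\end{equation}

\begin{proposition}[Pair channels]
\label{prop:pair}
Let $0<\eps\le1$, and let $\beta$ bound $R$, the number of orbitals, $\|h\|$, and all $\|A_\nu\|$ and $\tau_\nu$. There are $\mu$ and $\lambda$, depending only on $\beta$ and $\eps$ and polynomial in $\beta/\eps$, such that $\hat K+\lambda^2\hat X^2$ $\eps$-simulates
\begin{equation}
 \hat h-\sum_{\nu=1}^R\tau_\nu^{-1}\,\no{\hat M_\nu\hat M_{-\nu}}
 \label{eq:pair}
\end{equation}
on the original $n$ orbitals, in each sector with $\eta\le2n$ electrons.
\end{proposition}

\subsection{Reduction to a single island}
\begin{proposition}[Dilation]
\label{prop:dilation}
Let $0\preceq L\preceq I_n$ and $0<\eps\le1$. For every $\Lambda$ above a polynomial in $n,\|K\|,U,1/\eps$, the operator $\hat K+U\hat L^2$ is $\eps$-simulated by the island Hamiltonian on $2n$ orbitals with coupling $U$ and
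\[
 K'=\begin{bmatrix}K-U(L-L^2)&0\\0&\Lambda I_n\end{bmatrix},\qquad
 \Pi=\begin{bmatrix}L&\sqrt{L-L^2}\\\sqrt{L-L^2}&I_n-L\end{bmatrix}.
\]
This holds on Fock space and in each sector with $\eta\le2n$ electrons.
\end{proposition}

\begin{theorem}[Universality of one charging energy]
\label{thm:universal}
Let $H$ have the form \eqref{eq:factorized} on $n$ orbitals, with $r\ge1$ and $\|H_1\|,\|L_\alpha\|\le\beta$. Let $1\le\eta\le2n$ and $0<\eps\le1$. There is an island Hamiltonian with
\[
 N=(4r+2)n,\qquad\operatorname{rank}\Pi=N/2,\qquad
 \|K\|+U\le\operatorname{poly}(n,r,\beta,1/\eps)
\]
that $\eps$-simulates $H$ in the $\eta$-electron sector. Its coefficients can be computed to any inverse-polynomial accuracy in polynomial time.
\end{theorem}

Appendices~\ref{app:pair} and~\ref{app:universal} prove these three statements. No electrons are added and no encoding is used. The states of $H$ are embedded by leaving the new orbitals empty.

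\subsection{Complexity of the ground-state energy}
\begin{theorem}[QMA-completeness at rank one]
\label{thm:qma}
Consider island Hamiltonians with diagonal $\Pi$ and rational $K,U$ satisfying $\|K\|+U\le\operatorname{poly}(N)$, together with two thresholds $1/\operatorname{poly}(N)$ apart. Deciding whether the ground-state energy is below the lower threshold or above the upper one is QMA-complete, both at a prescribed electron number and on Fock space. For every fixed $\delta>0$, the Fock-space problem remains QMA-hard when $b\le1$ and the thresholds are $N^{-\delta}$ apart.
\end{theorem}

True Coulomb integrals approximate the island interaction, provided that the basis and the external potential may be chosen.

\begin{proposition}[Coulomb realization]
\label{prop:coulomb}
There is an absolute constant $U_0>0$ with the following property. Let $H$ be an island Hamiltonian with diagonal $\Pi$, and let $0<\eps\le1$. There are $N$ real orthonormal Schwartz orbitals on $\R^3$ and an external potential, which is a trigonometric polynomial, such that the Coulomb integrals satisfy
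\[
 |g_{ijkl}-2U_0\Pi_{ij}\Pi_{kl}|\le\eps
\]
and the electronic Hamiltonian in this basis is within $\eps$ of $(U_0/U)H$ in norm. All widths, frequencies, and amplitudes are polynomial in $N$, $\|K\|/U$, and $1/\eps$.
\end{proposition}

See Appendices~\ref{app:qma} and~\ref{app:coulomb}. Hardness therefore persists for Coulomb integrals that a single factor represents to any fixed inverse-polynomial tolerance.

\section{Size of higher-degree SOS formulations}
\label{sec:size}
Fix $N$, an electron number $\eta$, and a projection $\Pi$ of rank $\lfloor N/2\rfloor$. Write $H(K)=\hat K+\hat\Pi^2$, and let $E_\eta(K)$ be its lowest $\eta$-electron eigenvalue. A \emph{certificate system of size $s$} is a set $\mathcal C\subset\mathbb S^N\times\R$ with two properties:
\begin{enumerate}[label=(\roman*)]
\item $\mathcal C$ is an affine image of $\mathcal A\cap\mathbb S^s_+$ for an affine subspace $\mathcal A$;
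\item $E\le E_\eta(K)$ whenever $(K,E)\in\mathcal C$.
\end{enumerate}
Its bound is $E_{\mathcal C}(K)=\sup\{E:(K,E)\in\mathcal C\}$. The system may depend arbitrarily on $N$, $\eta$, and the interaction. The reduced formulation of Ref.~\cite{bao} is such a system, with blocks of orders $N,N,2$ at rank one. More generally, consider a lower bound $\min_\Gamma\{2\Tr(K\Gamma)+\Phi(\Gamma)\}$ in which the epigraph of $\Phi$ has an SDP representation of size $s$. By SDP duality it comes from a system of size $s+O(N)$.

The level-$k$ bound with the electron-number constraint~\cite{rubin} is
\[
 E^{(k)}(K)=\sup\Bigl\{E:\ H(K)-E=\sum_\alpha O_\alpha^\dagger O_\alpha+(\hat I-\eta)Y\Bigr\}.
\]
Here each $O_\alpha$ has degree at most $k$ in the ladder operators, and $Y$ is Hermitian, number-conserving, and of degree at most $2k-2$. For fixed $k$, the Gram formulation is a certificate system of size $O(N^k)$.

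\begin{theorem}[No elimination at high degree]
\label{thm:size}
Let $\mathcal C$ be a certificate system of size $s$.
\begin{enumerate}[label=(\alph*)]
\item For each $k\ge4$ there are $c_k>0$ and $N_k$ such that the following holds. If $N\ge N_k$, $k\le\eta\le N$, and $E_{\mathcal C}(K)\ge E^{(k)}(K)$ for all $K$, then
\[
 s\ge c_k\bigl(N/\log^2N\bigr)^{(k-3)/8}.
\]
\item There is $c>0$ such that, for large $N$ and $\sqrt N\le\eta\le N$, the equality $E_{\mathcal C}(K)=E_\eta(K)$ for all $K$ implies $s\ge2^{N^c}$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:size}, uses no complexity assumption. Its main point is that the parameters $\tau_\nu$ enter the one-body matrix \eqref{eq:gadget} affinely, while they control the two-body couplings in \eqref{eq:pair}.

\section{A constant-error estimate from the spectral-box QP}
\label{sec:estimate}
Let $E_0$ be the lowest eigenvalue of \eqref{eq:island} on Fock space, and let $K_{\rm o}=\Pi K\Pi^\perp+\Pi^\perp K\Pi$ be the tunneling part of $K$. Suppressing fluctuations of the island charge weakens the tunneling. The following quantity balances the two effects:
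\begin{equation}
 \boxed{\;E^\sharp=\min_{0<t\le1/2}\Bigl\{\ES(K-tK_{\rm o})+\frac U{8t}\Bigr\}.\;}
 \label{eq:sharp}
\end{equation}

\begin{theorem}[Size-independent error]
\label{thm:estimate}
There is an absolute constant $C$ such that every island Hamiltonian satisfies $|E_0-E^\sharp|\le Cb$.
\end{theorem}

Appendix~\ref{app:estimate} contains the proof. Since $\|K_{\rm o}\|\le\|F\|$, the first term in \eqref{eq:sharp} is $2Nb$-Lipschitz in $t$. Rounding $t$ up to a multiple of $1/(2N)$ therefore costs at most $b$. Thus $N$ solutions of the scalar concave problem \eqref{eq:scalar} give $E_0$ with error $O(b)$, in polynomial time. By Theorem~\ref{thm:qma}, gaining a further factor $N^{-\delta}$ is QMA-hard.

The correction in \eqref{eq:sharp} can be large. Take $N/2$ disjoint pairs of orbitals, each with one orbital in the island and with hopping $-1$. Give the island orbitals the energy $-N$, and let $U=1$. Then $y=N/2$, $b=2$, and $\ES(K-tK_{\rm o})=\ES(K)+tN$. Hence
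\[
 E_0-\ES(K)=\sqrt{N/2}+O(1).
\]

\section{Discussion}
The rank of the two-electron coefficients controls the dimension of the spin-free bound, but not the worst-case difficulty of the energy. Theorem~\ref{thm:universal} trades rank for auxiliary orbitals and a polynomial ratio of energy scales. The resulting one-body matrices are engineered, so the theorem does not address the typical molecule.

Theorem~\ref{thm:size} concerns the full level-$k$ bound and is informative only for large $k$. It leaves room for savings at levels two and three, and for exact elimination in selected fragments of higher levels. The best exponent lies between about $k/8$ and $k$.

Theorem~\ref{thm:estimate} is restricted to Fock space and to the square of a projection, and its constant has not been made explicit. We do not know whether an error $O(U)$, independent of $\|F\|$, can be reached in polynomial time. By Proposition~\ref{prop:dilation}, such an estimate would extend to $\hat K+U\hat L^2$ for every $0\preceq L\preceq I$.

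\section{Conclusion}
Free electrons with one charging energy reproduce every real spin-free electronic Hamiltonian at fixed electron number. For this model the spin-free bound is a scalar problem, whereas the level-$k$ bound needs SDPs of size $N^{\Theta(k)}$ and the energy is QMA-complete. On Fock space, one extra variable in the spectral-box QP reduces the error to $O(b)$, and no polynomial-time method improves this by a power of $N$ unless $\mathrm P=\mathrm{QMA}$.

\appendix
\section{Proofs of the rank-one reformulation and hardness}

\subsection{Proof of Lemma~\ref{lem:sw}}
\label{app:sw}
\begin{proof}
Let $Q=I-P$. For Hermitian $Y$, set $Y_{\rm o}=PYQ+QYP$ and $\mathcal S(Y)=PYH_0^{-1}-H_0^{-1}YP$. Both have norm at most $\|Y\|$, the operator $\mathcal S(Y)$ is anti-Hermitian, and $[H_0,\mathcal S(Y)]=-Y_{\rm o}$. For anti-Hermitian $G$, truncating the series
\[
 e^{-G}Ye^G=Y+[Y,G]+\tfrac12[[Y,G],G]+\cdots
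\]
leaves a remainder bounded by the norm of the first omitted term.

Take $G=\mathcal S(V)/\lambda$. Expand $\lambda^2H_0$ to second order, $\lambda V$ to first order, and $W$ to zeroth order. With an error of at most $5\beta^3/\lambda$, the result is
\[
 \lambda^2H_0+\lambda QVQ+Y,\qquad Y=W+[V-\tfrac12V_{\rm o},\mathcal S(V)].
\]
Here $\|Y\|\le4\beta^2$ and $PYP=P(W-VH_0^{-1}V)P$. A second conjugation, with $G'=\mathcal S(Y)/\lambda^2$, removes $Y_{\rm o}$ with a further error of at most $8\beta^3/\lambda+48\beta^4/\lambda^2\le9\beta^3/\lambda$. What remains is $PYP\oplus H'$, where $H'\succeq\lambda^2-\lambda\beta-4\beta^2\ge1/\eps$. Finally, $\|e^Ge^{G'}-I\|\le\beta/\lambda+4\beta^2/\lambda^2\le\eps$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pair}}
\label{app:pair}
\begin{proof}
We apply Lemma~\ref{lem:sw} twice. The operator $\hat X$ has integer spectrum, and $T_\nu=\hat A_\nu+\hat A_{-\nu}^\dagger$ raises it by $\nu$. In the first application, take $H_0=\hat X^2$ and $V=\sqrt{\mu/2}\sum_\nu|\nu|T_\nu$. The remaining terms of $\hat K$ commute with $\hat X$ and form $W$. The effective Hamiltonian on $\ker\hat X$ is
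\[
 W-\frac\mu2\sum_\nu T_\nu^\dagger T_\nu .
\]
All products $A_\nu A_{\nu'}$ vanish, so the $\hat A_\nu$ commute. Also $[\hat A_\nu^\dagger,\hat A_\nu]=\hat M_\nu-\widehat{A_\nu A_\nu^T}$. Therefore
\begin{gather*}
 \sum_\nu T_\nu^\dagger T_\nu=\sum_\nu\hat M_\nu+2(G+G^\dagger+D),\\
 G=\sum_{\nu>0}\hat A_\nu\hat A_{-\nu},\qquad
 D=\sum_\nu\Bigl(\hat A_\nu\hat A_\nu^\dagger-\tfrac12\widehat{A_\nu A_\nu^T}\Bigr).
\end{gather*}
The terms $\hat M_\nu$ cancel those in $W$, and the effective Hamiltonian equals
\[
 \mu^2H_0'-\mu(G+G^\dagger+D)+\hat h,\qquad H_0'=\tfrac12\sum_\nu\tau_\nu\hat P_\nu .
\]

The kernel of $H_0'$ consists of the states with no auxiliary electron. No state in $\ker\hat X$ has exactly one auxiliary electron, so the other eigenvalues of $H_0'$ there are at least one. Both $D$ and $G^\dagger$ annihilate $\ker H_0'$. On this kernel, the terms $A_\nu^{(k)}A_{-\nu}^{(l)}$ of $G$, with $\nu>0$ and $k\ne l$, have mutually orthogonal ranges in the tensor product of one-electron spaces. The operator $H_0'$ equals $\tau_\nu$ on these ranges. Hence, on $\ker H_0'$,
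\[
 G^\dagger(H_0')^{-1}G=\sum_{\nu>0}\tau_\nu^{-1}\sum_{k\ne l}M_\nu^{(k)}M_{-\nu}^{(l)},
\]
and the second application gives \eqref{eq:pair}. Choose $\mu$ so that the second application has error $\eps/2$, and then $\lambda$ so that the first has error $\eps/2$. Both choices are polynomial in $\beta/\eps$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:dilation} and Theorem~\ref{thm:universal}}
\label{app:universal}
\begin{proof}[Proof of Proposition~\ref{prop:dilation}]
The matrix $\Pi$ is a projection of rank $n$. The compression of $\hat\Pi^2=\no{\hat\Pi\hat\Pi}+\hat\Pi$ to the first $n$ orbitals is $\no{\hat L\hat L}+\hat L=\hat L^2+\widehat{L-L^2}$. Apply Lemma~\ref{lem:sw} with $V=0$, $\lambda^2=\Lambda$, and $H_0$ the electron number in the last $n$ orbitals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Take $R=r$, $\tau_\nu=1$, and
\[
 A_\alpha=(\beta I+L_\alpha)^{1/2},\qquad A_{-\alpha}=(\beta I-\sigma_\alpha L_\alpha)^{1/2}.
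\]
On $\eta$ electrons, $\no{\hat I\hat A}=(\eta-1)\hat A$. Consequently,
\[
 -\no{\hat M_\alpha\hat M_{-\alpha}}=\sigma_\alpha\hat L_\alpha^2-\hat B_\alpha,\qquad
 B_\alpha=\sigma_\alpha L_\alpha^2+(\eta-1)\bigl[\beta(1-\sigma_\alpha)L_\alpha+\beta^2I\bigr].
\]
With $h=H_1+\sum_\alpha B_\alpha$, the operator \eqref{eq:pair} equals $H$. Proposition~\ref{prop:pair} simulates it on $(2r+1)n$ orbitals. The matrix $L=(X+RI)/(2R)$ lies between $0$ and $I$, and on $\eta$ electrons
\begin{equation}
 \hat X^2=4R^2\hat L^2-4R^2\eta\hat L+R^2\eta\hat I .
 \label{eq:shift}
\end{equation}
The last two terms are one-body terms, so Proposition~\ref{prop:dilation} applies and doubles the number of orbitals. Use error $\eps/2$ in each stage. The construction needs only arithmetic and square roots of PSD matrices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:qma}}
\label{app:qma}
\begin{proof}
The Jordan--Wigner transformation writes $H$ as a sum of polynomially many Pauli strings with polynomial weights. Measuring randomly chosen strings, and the electron number if it is prescribed, shows membership in QMA.

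The ground-state energy problem with inverse-polynomial promise gap is QMA-complete for real combinations of the Pauli operators $X_i,Z_i,X_iX_j,Z_iZ_j$ on $p$ qubits, with polynomial weights~\cite{biamonte}. Assign two orbitals to qubit $i$, and regard $X_i$, $Z_i$, and the identity $I_i$ as real symmetric matrices on them. Replace each Pauli operator by its one-body operator and add $w\sum_i(\hat I_i-1)^2$. All $\hat I_i$ are conserved. When they equal one, the result is the qubit Hamiltonian tensored with the identity on the spins. For a polynomial $w$, the ground state lies in this sector. By $4\hat X_i\hat X_j=(\hat X_i+\hat X_j)^2-(\hat X_i-\hat X_j)^2$ and its analogue for $Z$, the Hamiltonian has the form \eqref{eq:factorized} up to a constant. Apply Theorem~\ref{thm:universal} with $\eta=p$, diagonalize $\Pi$, and round the coefficients. This proves hardness at prescribed electron number.

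To pass to Fock space, replace $\hat\Pi^2$ by $(\hat\Pi+m(\hat I-\eta))^2$. The $\eta$-electron sector is unchanged, and in all other sectors the square is at least $(m-2N)^2$ when $m\ge2N$. For a polynomial $m$, the ground state has $\eta$ electrons. Up to one-body terms and a constant, the new square is $(m+1)^2\hat L^2$ with $L=(\Pi+mI)/(m+1)$. Proposition~\ref{prop:dilation} restores the island form.

Finally, divide the Hamiltonian by a polynomial upper bound for $\|K\|+(4N+1)U\ge b$. Then $b\le1$ and the gap is still inverse polynomial. Adding decoupled orbitals of zero energy outside the island changes neither $b$ nor the energy. Polynomially many such orbitals make the gap at least $N^{-\delta}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coulomb}}
\label{app:coulomb}
\begin{proof}
Fix a real normalized Schwartz function $\chi$ whose Fourier transform is nonnegative, positive at the origin, and supported in the ball of radius $1/2$. Let $\rho\ge2$. Put $\chi_i=\chi$ if $\Pi_{ii}=1$, and $\chi_i=\rho^{-3/2}\chi(\cdot/\rho)$ otherwise. Plancherel's identity gives $\langle\chi_i,\chi_j\rangle\ge c\rho^{-3/2}$. For the integers $k_i=4N^3+3Ni^2+i$, the sum $k_i+k_j$ determines $\{i,j\}$ and exceeds every difference $k_l-k_m$. Define $\varphi_i=\sqrt2\,\chi_i\cos(\rho k_ix_1)$, so that
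\[
 \varphi_i\varphi_j=\chi_i\chi_j\bigl[\cos(\rho(k_i-k_j)x_1)+\cos(\rho(k_i+k_j)x_1)\bigr].
\]
The Fourier transform of $\chi_i\chi_j$ is supported in the unit ball. Hence the $\varphi_i$ are orthonormal. For the same reason, $\int\varphi_i\varphi_j\cos(\rho(k_l+k_m)x_1)$ equals $\frac12\langle\chi_i,\chi_j\rangle$ if $\{i,j\}=\{l,m\}$ and vanishes otherwise. A combination of these cosines with polynomial amplitudes therefore sets $H_1$ equal to $(U_0/U)K$, with the kinetic and reordering terms included.

Let $\|\cdot\|_C$ be the Coulomb norm and $U_0=\frac12\|\chi^2\|_C^2$. Each oscillating term of $\varphi_i\varphi_j$ has bounded $L^2$ norm and frequencies of size at least $\rho-1$, so its Coulomb norm is $O(1/\rho)$. Outside the island, $\|\chi_i^2\|_C=O(\rho^{-1/2})$ by scaling. Thus $\|\varphi_i\varphi_j-\Pi_{ij}\chi^2\|_C=O(\rho^{-1/2})$, and $g_{ijkl}=2U_0\Pi_{ij}\Pi_{kl}+O(\rho^{-1/2})$. Take $\rho$ to be a large multiple of $N^8/\eps^2$.
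\end{proof}

\section{Proof of Theorem~\ref{thm:size}}
\label{app:size}
The \emph{PSD rank} of a nonnegative matrix $M$ is the least $s$ for which $M_{ij}=\Tr(A_iB_j)$ with $A_i,B_j\in\mathbb S^s_+$. We use three known facts.
\begin{enumerate}[label=(F\arabic*)]
\item PSD rank is subadditive, and the matrices of PSD rank at most $s$ form a closed set~\cite[Theorems 2.9 and 2.12]{fawzi}.
\item Let $m_0$ be odd and $\ell\ge2m_0$. The matrix with entries $(\sum_{i\in S}x_i-m_0/2)^2-1/4$, indexed by the $m_0$-subsets $S$ of $\{1,\dots,\ell\}$ and by $x\in\{0,1\}^\ell$, has PSD rank at least $c(m_0)(\ell/\log\ell)^{(m_0-1)/4}$, with $c(m_0)>0$. This is \cite[Theorems 1.8 and 1.12]{lrs}, which builds on Ref.~\cite{grigoriev}.
\item There is $c>0$ such that, for large $\ell$, some finite family of quadratic polynomials nonnegative on $\{0,1\}^\ell$ has a matrix of values with PSD rank at least $2^{\ell^c}$~\cite[Theorem 1.1 and Proposition 1.10]{lrs}.
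\end{enumerate}

Let $n=\lfloor\sqrt N/2\rfloor$, and let $2\le m\le\min\{n,\eta\}$ with $\eta-m$ even. In Steps 1--3 we assume that $E_{\mathcal C}\ge E^{(m)}$.

\paragraph{Step 1: factorization.}
Suppose that $E_{\mathcal C}(K_x)=E_\eta(K_x)$ for finitely many $K_x$, and let $\psi_S$ be finitely many unit vectors with $\eta$ electrons. We claim that
\begin{equation}
 \bigl[\langle\psi_S,H(K_x)\psi_S\rangle-E_\eta(K_x)\bigr]_{S,x}
 \quad\text{has PSD rank at most }s+1 .
 \label{eq:slack}
\end{equation}
This is the usual factorization argument~\cite{fawzi}. Pass to the smallest face of $\mathbb S^s_+$ containing $\mathcal A\cap\mathbb S^s_+$, so that the system is strictly feasible. Write $(K(Y),E(Y))$ for the image of $Y$. The affine function $\langle\psi_S,H(K(Y))\psi_S\rangle-E(Y)$ is nonnegative on the feasible set. By strong duality it equals $\Tr(Z_SY)+z_S$ there, with $Z_S\succeq0$ and $z_S\ge0$. Choose feasible $Y_x$ with $K(Y_x)=K_x$ and $E(Y_x)\to E_\eta(K_x)$, and use (F1).

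\paragraph{Step 2: exactness on $m$ active electrons.}
Take $\Pi$ diagonal. Choose $n^2$ active orbitals inside the island and $n^2$ outside it, and let $\Pi_a$ be the active part of $\Pi$. At least $N/2$ orbitals remain, and we call $(\eta-m)/2$ of them the core. Let $q_c$ be the number of core spin orbitals in the island. Given an active matrix $K_a$, let $E_a$ be the lowest $m$-electron eigenvalue of $H_a=\hat K_a+\hat\Pi_a^2$. Define $K$ to be $K_a-2q_c\Pi_a$ on the active orbitals, $-\beta$ on the core, and $+\beta$ elsewhere.

For an inactive spin orbital $j$, let $d_j$ be its creation operator if it is in the core, and its annihilation operator otherwise. Expanding the square gives
\begin{equation}
 H(K)=H_a+\kappa+\sum_jd_j^\dagger d_j(\beta+Y_j),\qquad\kappa=q_c^2-\beta(\eta-m).
 \label{eq:frozen}
\end{equation}
Each $Y_j$ is Hermitian, even, of degree at most two, and independent of $\beta$, and it does not involve mode $j$.

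Write $H_a-E_a=W_0+W_1+W_2$ as a sum of normal-ordered zero-, one-, and two-body terms, and let $\hat I_a$ count the active electrons. The operator $\sum_iW_i\binom{\hat I_a-i}{m-i}$ is a pure $m$-body operator. It agrees with $H_a-E_a\succeq0$ on $m$ active electrons. It is therefore a sum of terms $O^\dagger O$, where $O$ is homogeneous of degree $m$ in annihilation operators. Each $\binom{z-i}{m-i}-1$ is divisible by $z-m$, so
\[
 H_a-E_a=\sum O^\dagger O+(\hat I_a-m)Y
\]
with $Y$ active, Hermitian, number-conserving, and of degree at most $2m-2$. Insert $\hat I_a-m=(\hat I-\eta)+\sum_j\pm d_j^\dagger d_j$. Then \eqref{eq:frozen} becomes
\[
 H(K)-E_a-\kappa=\sum O^\dagger O+(\hat I-\eta)Y+\sum_jd_j^\dagger(\beta+Y_j\pm Y)d_j .
\]

For large $\beta$, each $\beta+Y_j\pm Y$ is a sum of squares with generators of degree at most $m-1$. Indeed, $Y_j\pm Y$ is a sum of terms $\zeta u^\dagger v+\bar\zeta v^\dagger u$ with monomials $u,v$ of degree at most $m-1$. Adding $1+|\zeta|^2$ to such a term gives
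\[
 (u+\zeta v)^\dagger(u+\zeta v)+(1-u^\dagger u)+|\zeta|^2(1-v^\dagger v).
\]
If $u=du'$ with $d$ a ladder operator, then $1-u^\dagger u=(1-u'^\dagger u')+u'^\dagger dd^\dagger u'$, which is a sum of squares by induction.

It follows that $E^{(m)}(K)\ge E_a+\kappa$. States with a full core and $m$ active electrons have energy $\langle H_a\rangle+\kappa$. Hence $E_{\mathcal C}(K)=E_\eta(K)=E_a+\kappa$. Applying \eqref{eq:slack} to these states shows that \eqref{eq:slack} also holds for the $m$-electron island model on $2n^2$ orbitals, with arbitrary one-body matrices. By scaling, it holds for any common coupling $U>0$.

\paragraph{Step 3: quadratic polynomials on $m$-subsets.}
In Proposition~\ref{prop:pair}, let $\nu>0$ enumerate the pairs $i<j$, take $A_\nu=e_i^T$ and $A_{-\nu}=e_j^T$, and let $h$ be diagonal. This uses $n^2$ orbitals. Let $p=(h,\tau)$ range over the box $[-2,2]^n\times[1,3]^{\binom n2}$. By \eqref{eq:shift} and Proposition~\ref{prop:dilation}, we obtain island Hamiltonians $H_\eps(p)$ on $2n^2$ orbitals. They are affine in $p$, with $U$ and $\Pi$ independent of $p$ and $\operatorname{rank}\Pi=n^2$. As $\eps\to0$, their $m$-electron energies $f_\eps$ converge uniformly to
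\[
 f(p)=\min\Bigl\{\sum_ih_in_i-\sum_{i<j}\frac{n_in_j}{\tau_{ij}}:\ n_i\in\{0,1,2\},\ \sum_in_i=m\Bigr\}.
\]
When all $\tau_{ij}=2$, the interaction equals $\frac14(\sum_in_i^2-m^2)$ and favors single occupation. For an $m$-subset $S$, the unique minimizer at $p_S=(-\mathbf 1_S,2)$ is therefore $\mathbf 1_S$. So $f$ is differentiable at $p_S$, with tangent plane
\[
 \ell_S(p)=\sum_{i\in S}h_i+\sum_{i<j,\ i,j\in S}\frac{\tau_{ij}-4}4 .
\]

Let $\psi_{S,\eps}$ be a ground state of $H_\eps(p_S)$. The affine function $p\mapsto\langle\psi_{S,\eps},H_\eps(p)\psi_{S,\eps}\rangle$ majorizes $f_\eps$ and touches it at the interior point $p_S$. Its coefficients are thus bounded as $\eps\to0$. Every limit point majorizes $f$ and touches it at $p_S$, and hence equals $\ell_S$. By Step 2 and (F1), the matrix $[\ell_S(p_x)-f(p_x)]$ has PSD rank at most $s+1$ for any finite family $p_x$.

Now let $q_x(S)=c^x+\sum_{i\in S}a^x_i+\sum_{i<j,\ i,j\in S}a^x_{ij}$ be finitely many quadratic polynomials that are nonnegative on $m$-subsets. Define $p_x$ by $h_i=\theta a^x_i$ and $\tau_{ij}=2+4\theta a^x_{ij}$. For small $\theta>0$, no minimizer has a double occupation, and
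\[
 \ell_S(p_x)-f(p_x)=\theta\bigl(q_x(S)-\min q_x\bigr)+O(\theta^2).
\]
Divide by $\theta$, let $\theta\to0$, and add the nonnegative rank-one matrix $[\min q_x]$. By (F1), the matrix $[q_x(S)]$ has PSD rank at most $s+2$.

\paragraph{Step 4: conclusion.}
For (a), choose $m\in\{k-1,k\}$ with the parity of $\eta$, and let $m_0$ be the odd element of $\{m-1,m\}$. For $x\in\{0,1\}^{n-1}$, take
\[
 q_x(S)=\Bigl(\sum_{i\in S,\ i<n}x_i-\frac{m_0}2\Bigr)^2-\frac14\ge0 .
\]
The matrix in (F2), with $\ell=n-1$, is a submatrix of $[q_x(S)]$. Since $m_0-1\ge k-3$, part (a) follows.

For (b), an exact system satisfies $E_{\mathcal C}\ge E^{(m)}$ for every $m$. Let $\ell=\lfloor n/2\rfloor-1$, and choose $m\in\{\ell,\ell+1\}$ with the parity of $\eta$. Every subset of $\{1,\dots,\ell\}$ is the intersection of this set with an $m$-subset of $\{1,\dots,n\}$. Apply Step 3 to the polynomials in (F3). \qed

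\section{Proof of Theorem~\ref{thm:estimate}}
\label{app:estimate}
Scale $H$ so that $b=1$. Below, $C$ and $c$ denote positive absolute constants.

\subsection{A family of certificates}
For $0\le t\le1/2$, let $\phi_t=\ES(K-tK_{\rm o})$, with maximizer $y_t$ and matrix $F_t$ as in \eqref{eq:scale}. Then $F_t=F_0-tK_{\rm o}+\mu_t\Pi$, where $\mu_t=2U(y_t-y_0)$. Define
\[
 \mathcal J=-\hat K_{\rm o},\qquad
 \mathcal E_t=\hat F_t-\Ef(F_t),\qquad
 \mathcal D_t=\mathcal E_t+(1-t)\mathcal J .
\]
The operator $\mathcal D_t$ is the part of $\mathcal E_t$ that commutes with $\hat\Pi$. Both $\mathcal E_t$ and $\widetilde{\mathcal E}_t=(-1)^{\hat\Pi}\mathcal E_t(-1)^{\hat\Pi}=\mathcal D_t+(1-t)\mathcal J$ are PSD. Hence
\begin{equation}
 \pm\mathcal J\preceq2\mathcal D_t,\qquad\mathcal E_t+\widetilde{\mathcal E}_t=2\mathcal D_t .
 \label{eq:domination}
\end{equation}
The certificate \eqref{eq:certificate} for $K-tK_{\rm o}$ gives
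\begin{equation}
 H=\phi_t+\mathcal E_t+U(\hat\Pi-y_t)^2-t\mathcal J .
 \label{eq:family}
\end{equation}

\begin{lemma}
$|\mu_t|\le3$ and $\|F_t\|\le4$.
\end{lemma}
\begin{proof}
Let $Z=I-2\Pi$. The matrix $F_0-tK_{\rm o}$ is a convex combination of $F_0$ and $ZF_0Z$, so its norm is at most one. The number $\mu_t$ maximizes
\[
 g(\mu)=\Ef(F_0-tK_{\rm o}+\mu\Pi)-\mu y_0-\mu^2/(4U),
\]
and $g(0)\ge\Ef(F_0)$ by concavity of $\Ef$. An optimal $\Gamma$ for $t=0$ commutes with $F_0$, so $-F_0\Gamma\preceq\Gamma$. The trial matrix $\Gamma'=\Pi^\perp\Gamma\Pi^\perp$ satisfies $\Tr(K_{\rm o}\Gamma')=\Tr(\Pi\Gamma')=0$ and
\[
 \Tr(F_0\Gamma')-\Tr(F_0\Gamma)=-2\Tr(\Pi F_0\Gamma)+\Tr(F_0\Pi\Gamma\Pi)\le3\Tr(\Pi\Gamma).
\]
Thus $g(\mu)\le\Ef(F_0)+(3-\mu)y_0-\mu^2/(4U)<g(0)$ for $\mu>3$. The trial matrix $I-\Pi^\perp(I-\Gamma)\Pi^\perp$ excludes $\mu<-3$ in the same way.
\end{proof}

\subsection{The lower bound}
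\begin{lemma}[Charge--current uncertainty]
\label{lem:uncertainty}
Let the unit vector $\psi$ lie in the spectral subspace $\mathcal D_t\le D$. Put $e=\langle\mathcal E_t\rangle$ and $V=\langle(\hat\Pi-y_t)^2\rangle$, with expectations taken in $\psi$. Then
\[
 (1-t)^2\langle\mathcal J\rangle^2\le8V(D+8)(e+20).
\]
\end{lemma}
\begin{proof}
Drop the subscript $t$, and let $\mathcal I=[\mathcal E,\hat\Pi]$. Since $[\mathcal I,\hat\Pi-y]=-(1-t)\mathcal J$, we have $(1-t)^2\langle\mathcal J\rangle^2\le4V\|\mathcal I\psi\|^2$. It remains to bound $\|\mathcal I\psi\|$.

Let $\epsilon_j$ be the eigenvalues of $F$, counted with spin. Let $d_j$ annihilate the corresponding spin orbital if $\epsilon_j\ge0$, and create it otherwise. With $\tilde d_j=(-1)^{\hat\Pi}d_j(-1)^{\hat\Pi}$,
\[
 \mathcal E=\sum_j|\epsilon_j|d_j^\dagger d_j,\qquad
 \widetilde{\mathcal E}=\sum_j|\epsilon_j|\tilde d_j^\dagger\tilde d_j .
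\]
Define $B=\sum_j\epsilon_j\tilde d_j^\dagger d_j$. Up to a real constant, $B=\hat M$ with $M=ZF_++F_-Z$. Since $M-M^T=2[F,\Pi]$, we get $2\mathcal I=B-B^\dagger$ and
\begin{equation}
 \|\mathcal I\psi\|^2\le\|B\psi\|^2+\tfrac12\langle[B,B^\dagger]\rangle .
 \label{eq:current}
\end{equation}

Up to a constant, $\mathcal D$ is a one-body operator whose matrix has norm at most $4$. The one-body operator $B$ therefore maps $\psi$ into the subspace $\mathcal D\le D+8$. By Cauchy--Schwarz and \eqref{eq:domination},
\[
 \|B\psi\|^2=\sum_j\epsilon_j\langle\tilde d_jB\psi,d_j\psi\rangle
 \le\langle B\psi,\widetilde{\mathcal E}B\psi\rangle^{1/2}e^{1/2}
 \le\sqrt{2(D+8)e}\;\|B\psi\| .
\]
So $\|B\psi\|^2\le2(D+8)e$.

For the commutator, define $0\preceq\Gamma\preceq I$ by $\langle\hat A\rangle=2\Tr(A\Gamma)$ for $A\in\mathbb S^N$. Put $\bar\Gamma=I-\Gamma$ and $\tilde F_\pm=ZF_\pm Z$. Then
\begin{gather*}
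 \Tr\Gamma(F_++\tilde F_+)+\Tr\bar\Gamma(F_-+\tilde F_-)=\langle\mathcal D\rangle\le D,\\
 \tfrac12\langle[B,B^\dagger]\rangle=\Tr\Gamma\bigl[(\tilde F_++F_-)^2-(F_++\tilde F_-)^2\bigr].
\end{gather*}
The unmixed terms satisfy $\Tr\Gamma(\tilde F_+^2-F_+^2)\le4D$ and $\Tr\Gamma(F_-^2-\tilde F_-^2)=\Tr\bar\Gamma(\tilde F_-^2-F_-^2)\le4D$. For $P\in\{F_+,\tilde F_+\}$ and $Q\in\{F_-,\tilde F_-\}$, the Frobenius norm $\|\cdot\|_2$ gives
\[
 |\Tr(\Gamma PQ)|\le\|\Gamma P^{1/2}\|_2\bigl(\|P^{1/2}\Gamma Q\|_2+\|P^{1/2}\bar\Gamma Q\|_2\bigr)\le8D .
\]
There are four mixed terms, so $\frac12\langle[B,B^\dagger]\rangle\le40D$. Now \eqref{eq:current} gives $\|\mathcal I\psi\|^2\le2(D+8)(e+20)$.
\end{proof}

The next lemma is a variable-width version of the localization of large matrices in Ref.~\cite{liebsolovej}.

\begin{lemma}[Localization]
\label{lem:localization}
There is a unit vector $\psi$ with $\langle H\rangle\le E_0+C$ such that, for every $t$, $\psi$ lies in the spectral subspace $\mathcal D_t\le\langle\mathcal D_t\rangle+C\sqrt{1+\langle\mathcal D_t\rangle}$.
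\end{lemma}
\begin{proof}
The operators $\mathcal D_0$ and $\hat\Pi$ commute, and $\mathcal D_t-\mathcal D_0-\mu_t\hat\Pi$ is a scalar. Thus $\mathcal D_t=\delta_t(\mathcal D_0,\hat\Pi)$ for an affine $4$-Lipschitz function $\delta_t$ on $\R^2$. Set
\[
 m(x)=\max\{0,\inf_t\delta_t(x)\},\qquad\ell(x)=(m(x)+10^4)^{1/2}.
\]
The function $\ell$ is at least $100$ and is $\frac1{50}$-Lipschitz. For $x\in\mathbb Z^2$, let $P_x$ be the joint spectral projection of $(\mathcal D_0,\hat\Pi)$ for the square $x+[0,1)^2$. The operator $H+\mathcal J$ commutes with all $P_x$. The operator $\mathcal J$ changes $\mathcal D_0$ by at most two and $\hat\Pi$ by one, so $P_x\mathcal JP_{x'}=0$ unless $|x-x'|\le3$. Compressing \eqref{eq:domination} to two such squares and optimizing over $t$ gives $\|P_x\mathcal JP_{x'}\|\le C\ell(x)^2$.

For $z\in\mathbb Z^2$, let $\chi_z(x)=\ell(z)^{-1}\max\{0,1-|x-z|/\ell(z)\}$. Suppose that $|x-x'|\le3$. Only $O(\ell(x)^2)$ of these functions are nonzero at $x$ or $x'$, and for them $0.9\le\ell(z)/\ell(x)\le1.1$. Hence
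\[
 \sum_z(\chi_z(x)-\chi_z(x'))^2\le C\ell(x)^{-2},\qquad\sum_z\chi_z(x)^2\ge c,
\]
where the second bound uses the points with $|z-x|\le\ell(x)/2$. Let $\Psi$ be a normalized ground state and $\Psi_z=\sum_x\chi_z(x)P_x\Psi$. The eigenvalue equation gives
\[
 \langle\Psi_z,(H-E_0)\Psi_z\rangle=\tfrac12\sum_{x,x'}(\chi_z(x)-\chi_z(x'))^2\langle P_x\Psi,\mathcal JP_{x'}\Psi\rangle .
\]
The sum of these numbers over $z$ is at most $C$, while $\sum_z\|\Psi_z\|^2\ge c$. Some $\psi=\Psi_z/\|\Psi_z\|$ therefore has energy at most $E_0+C$.

The joint spectral support of $\psi$ lies within distance $2\ell(z)$ of $z$. On it, $\mathcal D_t$ varies by at most $16\ell(z)$ and is at least $m(z)-8\ell(z)=\ell(z)^2-8\ell(z)-10^4$. The second fact gives $\ell(z)\le C\sqrt{1+\langle\mathcal D_t\rangle}$, and the first then proves the claim.
\end{proof}

We now show that $E_0\ge E^\sharp-C$. Take $\psi$ from Lemma~\ref{lem:localization} and let $J=\langle\mathcal J\rangle$. If $J\le1$, then \eqref{eq:family} with $t=1/2$ gives $\langle H\rangle\ge E^\sharp-1$. Otherwise choose $t=\sqrt{U/(8J)}\le1/2$. Then $tJ+U/(8t)=\sqrt{UJ/2}$, and \eqref{eq:family} gives
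\[
 \langle H\rangle\ge E^\sharp+e+UV-\sqrt{UJ/2}.
\]
If $e\ge\sqrt J$, we are done. If not, then $\langle\mathcal D_t\rangle=e+(1-t)J\le J+\sqrt J$, and Lemma~\ref{lem:uncertainty} applies with $D=J+C\sqrt J$. Using $t\le J^{-1/2}$, we obtain
\[
 e+20+UV\ge2\sqrt{UV(e+20)}\ge\frac{(1-t)\sqrt{UJ/2}}{\sqrt{1+CJ^{-1/2}}}\ge\sqrt{UJ/2}-C .
\]
This proves the lower bound.

\subsection{The upper bound}
Fix $0<t\le1/2$ and drop the subscript from $F$, $y$, and $\mathcal E$. We show that $E_0\le\phi_t+U/(8t)+C$.

\paragraph{A reference determinant.}
Fill the negative eigenspace of $F$, and then fill $\ker F$ one doubly occupied orbital at a time. Each step raises $\langle\hat\Pi\rangle$ by at most two. The value $y=2\Tr(\Pi\Gamma)$ lies between the first and last values, because $\Gamma$ minimizes $\Tr(F\Gamma)$. So there is a Slater determinant $\Phi$ with $\mathcal E\Phi=0$ and $|\langle\Phi,\hat\Pi\Phi\rangle-y|\le1$.

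Choose its occupied spin orbitals $\varphi_k$ real, with $\langle\varphi_k,\Pi\varphi_l\rangle=p_k\delta_{kl}$. Let $T=\Pi F\Pi^\perp$ and $w_k=-\langle\varphi_k,T\varphi_k\rangle$. If $p_k\in\{0,1\}$, then $w_k=0$. Otherwise $\Pi\varphi_k=p_k\varphi_k+\sqrt{p_k(1-p_k)}\,\xi_k$ with an unoccupied unit vector $\xi_k$, and
\[
 w_k=p_k(1-p_k)\bigl(\langle\xi_k,F\xi_k\rangle-\langle\varphi_k,F\varphi_k\rangle\bigr)\in[0,\,8p_k(1-p_k)].
\]
Put $v=\sum_kp_k(1-p_k)$ and $J_0=2\sum_kw_k\le16v$.

Let $\Phi_q$ be the component of $\Phi$ with $\hat\Pi=q$, and set $\pi_q=\|\Phi_q\|^2$ and $j_q=-\langle\Phi_{q+1},\hat T\Phi_q\rangle$. The vector $z^{\hat\Pi}\Phi$ is the determinant of the orbitals $(\Pi^\perp+z\Pi)\varphi_k$, whose overlap matrix with the $\varphi_k$ is diagonal. Hence
\begin{equation}
 \sum_q\pi_qz^q=\prod_l(1-p_l+p_lz),\qquad
 \sum_qj_qz^q=\sum_kw_k\prod_{l\ne k}(1-p_l+p_lz).
 \label{eq:generating}
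\end{equation}
For real $g_q$, let $\psi=\sum_qg_q\Phi_q$. From $\mathcal E\Phi=0$ and $\hat T+\hat T^\dagger=-(1-t)\mathcal J$ we get
\begin{equation}
 \langle\psi,\mathcal E\psi\rangle=\sum_qj_q(g_{q+1}-g_q)^2,\qquad
 (1-t)\langle\psi,\mathcal J\psi\rangle=2\sum_qj_qg_qg_{q+1}.
 \label{eq:trial}
\end{equation}
Let $A$ be a large absolute constant. If $Uv\le A^2$, then $\psi=\Phi$ in \eqref{eq:family} gives $E_0\le\phi_t+U(v+1)\le\phi_t+C$. Assume from now on that $Uv>A^2$. In particular $v>A^2$.

\paragraph{Flatness of the charge distribution.}
We claim that, for all integers $q$,
\begin{equation}
 \pi_q=\frac{1+O(\rho_q)}{\sqrt{2\pi v}},\qquad
 j_q=\frac{J_0}2\,\frac{1+O(\rho_q)}{\sqrt{2\pi v}},\qquad
 \rho_q=\frac{1+(q-y)^2}v .
 \label{eq:flat}
\end{equation}
By \eqref{eq:generating}, $\pi_q$ is the law of a sum of independent Bernoulli variables with variance $v$ and mean $\bar q$, where $|\bar q-y|\le1$. Its characteristic function $f$ satisfies $|f(\theta)|\le e^{-cv\theta^2}$ on $[-\pi,\pi]$. For $|\theta|\le1$, expanding each factor gives
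\[
 \log|f(\theta)|=-v\theta^2/2+O(v\theta^4),\qquad\arg f(\theta)=\bar q\theta+O(v|\theta|^3).
\]
Insert these in $2\pi\pi_q=\int_{-\pi}^\pi|f|\cos(\arg f-q\theta)\,d\theta$ and use $1-\cos x\le x^2/2$. The difference from $\int_\R e^{-v\theta^2/2}d\theta$ is at most
\[
 C\int_\R e^{-cv\theta^2}\bigl(v\theta^4+(q-\bar q)^2\theta^2+v^2\theta^6\bigr)\,d\theta\le Cv^{-1/2}\rho_q .
\]
This proves the first formula in \eqref{eq:flat}. Removing one Bernoulli variable changes the mean and the variance by at most one. Since $w_k\ge0$, the second formula follows from \eqref{eq:generating}.

\paragraph{The trial state.}
Take
\[
 g_q=e^{-(q-y)^2/(4w^2)},\qquad w^2=\sqrt{\frac{J_0}{8U}}+\frac AU,\qquad\eps=\frac{w^2}v+\frac1{w^2}.
\]
The bounds $J_0\le16v$, $Uv>A^2$, and $U\le1$ give $\eps\le4/A$ and $\eps Uw^2\le7$. By Poisson summation, the sums of
\[
 g_q^2,\qquad(q-y)^2g_q^2,\qquad g_qg_{q+1},\qquad(g_{q+1}-g_q)^2
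\]
equal $\sqrt{2\pi}\,w$ times $1$, $w^2$, $1$, and $1/(4w^2)$, with relative errors $O(w^{-2})$. Inserting the weight $\rho_q$ multiplies each sum by $O(w^2/v)$. For large $A$, equations \eqref{eq:trial} and \eqref{eq:flat} therefore give the normalized expectations
\[
 \langle\mathcal E\rangle=\frac{J_0}{8w^2}(1+O(\eps)),\qquad
 \langle(\hat\Pi-y)^2\rangle=w^2(1+O(\eps)),\qquad
 \langle\mathcal J\rangle\ge J_0(1-C\eps).
\]
Since $J_0/(8w^2)\le\sqrt{UJ_0/8}=Uw^2-A$, it follows that
\[
 \langle\mathcal E\rangle+U\langle(\hat\Pi-y)^2\rangle\le\sqrt{UJ_0/2}+C,\qquad
 t\langle\mathcal J\rangle+\frac U{8t}\ge\sqrt{U\langle\mathcal J\rangle/2}\ge\sqrt{UJ_0/2}-C .
\]
Now \eqref{eq:family} gives $E_0\le\phi_t+U/(8t)+C$. Minimizing over $t$ completes the proof. \qed

\end{document}
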